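# The cost of non-negative kernels in band-limited deblurring with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's ABMART and ABEMML algorithms solve non-negative linear systems subject to upper and lower bounds, so a kernel that changes sign must first be transformed. We ask how many iterations the best transformation needs to reduce the error by a fixed factor, starting from a flat image. The data are exact Fourier coefficients, in a symmetric convex band, of an image on an oversampled periodic grid. We admit every data-independent transformation whose unknowns are affine functions of single pixels and whose blocks have column sums at most one. If pixels are treated unequally, their errors are weighted accordingly. The optimal number of iterations has order $(\log N)^d$ for a $d$-dimensional cube of side $2N$, and order $R^{2/3}$ for a disc of radius $R$. For any planar band it equals, up to a squared logarithm, the number of vertices of the convex hull of the measured frequencies. In every dimension we find the exact order for recovering a smaller copy of the band that stays one frequency cell away from the cut-off. An explicit bank of positive convolution filters gives all the upper bounds. For the disc, the two transformations suggested by Byrne for such data need at least order $R^4$ and $R^2$ iterations.

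## 1. Introduction

In band-limited deblurring we know the Fourier coefficients of an image $c$ at a finite set $\Lambda$ of frequencies, and we seek an image that has these coefficients and lies between prescribed bounds. Equivalently, we know the convolution of $c$ with $H_\Lambda(t)=\sum_{\lambda\in\Lambda}\mathrm e^{\mathrm i\lambda\cdot t}$, the periodic form of the sinc kernel.

Extending work of Snyder *et al* [2], Byrne [1] introduced the ABMART and ABEMML algorithms, which solve $y=Px$ subject to $a\le x\le b$ when $P$ is non-negative. He also observed that every real system can be brought to this form. For band-limited data he suggested adding a constant to the sinc kernel, or adding one to each sine and cosine. These transformations preserve the solutions, but their effect on the speed of the iteration is not considered in [1]. In this paper we bound the speed attainable by any transformation of this general kind, and construct transformations that attain the bound. The table gives the numbers of iterations for three large bands.

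| Band | Shifted sinc | Shifted sines and cosines | Best transformation |
|---|---|---|---|
| Interval $[-N,N]$ | $\gtrsim N^2$ | $\gtrsim N$ | $\asymp\log N$ |
| Square $[-N,N]^2$ | $\gtrsim N^4$ | $\gtrsim N^2$ | $\asymp(\log N)^2$ |
| Disc of radius $R$ | $\gtrsim R^4$ | $\gtrsim R^2$ | $\asymp R^{2/3}$ |

It is known that shifts slow multiplicative algorithms. Salakhutdinov *et al* [3] use a local analysis to recommend small shifts and linear preprocessing, and Green and Bailey [4] report the same effect in matrix factorization. Chae and Walker [5] obtain a non-negative system by adjoining the negatives of some unknowns. Bounds of order $1/k$ for the cost function after $k$ steps are standard for entropic methods [6], and Aguirre and Ostrovskii [7] give oracle lower bounds for general entropy-smooth functions. Our question is different: the data are fixed, and we optimize over their non-negative representations. We know of no earlier solution of this problem for band-limited data.

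The lower bound rests on a link between the iteration and inequalities for the Fourier coefficients of integrable functions. We use two such inequalities. The first is a periodic form of the Carleman–Helson inequality [8], whose version for convex spectra was studied by Bampouras and Perfekt [9] and proved in general by Bampouras [10]. The second is a theorem of Yudin [11], for which we follow the Hilbert space method of Fournier [12]. We claim no novelty for these inequalities, but prove the forms we need. The construction uses the covering argument for Macbeath regions due to Ewald *et al* [13].

We write $KL(s,t)=s\log(s/t)+t-s$, summed over components for vectors, and
$$D(s,t)=KL(s,t)+KL(1-s,1-t).$$
We need the standard estimates
$$D(s,t)\ge2(s-t)^2,\qquad D(s,\tfrac12)\le4(s-\tfrac12)^2.\tag{1.1}$$
Also, since $KL(s,s+\eta)=\int_0^\eta \tau(s+\tau)^{-1}\,\mathrm d\tau$,
$$KL(s,s+\eta)\ge\frac{\eta^2}{2(s+|\eta|)}\quad(\eta>-s),\qquad KL(s,s+\eta)\le\frac{\eta^2}{s}\quad(|\eta|\le s/2).\tag{1.2}$$
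The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the dimension $d$.

## 2. From band-limited data to non-negative systems

Let $\Omega=-\Omega$ be a non-empty bounded open convex subset of $\mathbb R^d$, and let $\Lambda=\Omega\cap\mathbb Z^d$. Take integers $N\ge1$ and $M$ with
$$\Lambda\subset[-N,N]^d,\qquad M\ge3N.\tag{2.1}$$
The pixels form the periodic grid $G=(2\pi/M)\{0,\dots,M-1\}^d$. For a function $f$ on $G$, let $\|f\|_G$ be the mean of $|f|$, let $\|f\|_2$ be its root mean square, and put
$$\hat f(\lambda)=M^{-d}\sum_{t\in G}f(t)\mathrm e^{-\mathrm i\lambda\cdot t}.$$
An *image* is a function $c:G\to[0,1]$ other than the constants $0$ and $1$. Its *data* are the numbers $\hat c(\lambda)$, $\lambda\in\Lambda$.

A *non-negative formulation* consists of the following objects, chosen independently of $c$.

1. Finitely many unknowns $x_j=\alpha_jc(t_j)+\beta_j$, with $t_j\in G$ and real $\alpha_j\ne0$ and $\beta_j$. Each pixel occurs at least once.
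2. Bounds $a_j<b_j$ such that $[a_j,b_j]$ contains $\alpha_j[0,1]+\beta_j$.
3. A non-negative matrix $P$, without zero rows, such that $y=Px$ is determined by the data.
4. Sets of rows $S_0,S_1,\dots$, called blocks, with $\sum_{i\in S_k}P_{ij}\le1$ for all $j$ and $k$.

The condition on the blocks is the one required by the convergence proofs in [1]. All the transformations in section 2 of [1] are included, as is the duplication of unknowns with opposite signs. There is no restriction on the number of equations, the size of the blocks or their order. One iteration means one block step.

Both algorithms start at the vector $x^0$ corresponding to $c^0=\frac12$. Put $r=P(b-a)$ and
$$u_j^k=\frac{x_j^k-a_j}{b_j-a_j},\qquad p_i^k=\frac{(Px^k-Pa)_i}{r_i},\qquad q_i=\frac{(y-Pa)_i}{r_i}.$$
The algorithms require $0<q_i<1$, which holds in every use below. Their common form is
$$u_j^{k+1}=\frac{u_j^kE_j}{Z_j},\qquad Z_j=u_j^kE_j+(1-u_j^k)E_j'.\tag{2.2}$$
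For ABMART and ABEMML, respectively,
$$E_j=\prod_{i\in S_k}\Big(\frac{q_i}{p_i^k}\Big)^{P_{ij}},\qquad E_j=1-\sum_{i\in S_k}P_{ij}+\sum_{i\in S_k}P_{ij}\frac{q_i}{p_i^k}.\tag{2.3}$$
To obtain $E_j'$, replace $q_i/p_i^k$ by $(1-q_i)/(1-p_i^k)$. From now on either algorithm may be fixed.

Let $\Gamma=-\Gamma\subset\Lambda$ be the non-empty set of frequencies we wish to recover, and let $\Pi_\Gamma$ be the orthogonal projection onto them. We use a demanding criterion of success for upper bounds and a weak one for lower bounds.

*Recovery of all images.* Let $T_+(\Lambda,\Gamma)$ be the least $k$ for which some formulation with $x=c$, $a=0$, $b=1$, a positive matrix and a single block gives
$$\|\Pi_\Gamma(c^k-c)\|_2\le\tfrac12\|c^0-c\|_2\quad\text{for every image }c.\tag{2.4}$$

*Response to gratings.* Apply an arbitrary formulation to the grating
$$c(t)=\tfrac12+\tfrac14\cos(\lambda\cdot t+\theta).\tag{2.5}$$
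The $j$th unknown provides the pixel estimate $c_j^k=(x_j^k-\beta_j)/\alpha_j$. Give it the weight
$$w_j=\alpha_j^2\Big(\frac1{x_j^0-a_j}+\frac1{b_j-x_j^0}\Big),\qquad W=\sum_jw_j.$$
These weights are equal when all pixels are treated alike. The *response* at $\lambda$ is
$$\rho_k(\lambda)=\frac1{2\pi}\int_0^{2\pi}\sum_j\frac{w_j}{W}\,\big|c_j^k-\tfrac12\big|\,\mathrm d\theta.\tag{2.6}$$
A perfect reconstruction has response $1/(2\pi)$. Thus, while $\rho_k(\lambda)<1/16$, the weighted mean absolute error, averaged over $\theta$, exceeds $60\%$ of its initial value. Let $T_-(\Lambda,\Gamma)$ be the least $k$ for which some formulation has $\rho_k(\lambda)\ge1/16$ for all $\lambda\in\Gamma$.

These quantities satisfy
$$1\le T_-(\Lambda,\Gamma)\le T_+(\Lambda,\Gamma).\tag{2.7}$$
Indeed, for a grating with $\lambda\in\Gamma$, put $g=c-c^0$. By (2.4), the mean of $(c^k-c^0)g$ is at least $\frac12\|g\|_2^2$. Since $|g|\le\frac14$, we get $\|c^k-c^0\|_G\ge2\|g\|_2^2$, and the right side has average $1/16$ over $\theta$. All our estimates of $T_\pm$ are uniform in $M$, subject to (2.1).

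## 3. The lower bound

For $\xi\in\Omega$ put
$$\Omega_\xi=\{\eta:\ \xi+\eta\in\Omega\text{ and }\xi-\eta\in\Omega\}.$$
The *Macbeath region* $\xi+\Omega_\xi$ is the largest subset of $\Omega$ symmetric about $\xi$. Writing $|\Omega_\xi|$ for its volume, define
$$V(\delta)=\int_{(1-\delta)\Omega}\frac{\mathrm d\xi}{|\Omega_\xi|},\qquad0<\delta<1.\tag{3.1}$$
Roughly speaking, $V(\delta)$ counts the essentially different Macbeath regions centred in $(1-\delta)\Omega$.

**Theorem 3.1.** *In the setting of section 2, the following hold for both ABMART and ABEMML.*

*(i) If $0<\delta\le\frac12$, $(-1,1)^d\subset\delta\Omega$ and $\Gamma\supset\Lambda\cap(1-\delta)\Omega$, then $T_-(\Lambda,\Gamma)\gtrsim V(\delta)$.*

*(ii) If $\Lambda=\{-N,\dots,N\}^d$, then $T_-(\Lambda,\Lambda)\gtrsim(\log(N+1))^d$.*

*(iii) If $d=2$ and the convex hull of $\Lambda$ has $K$ vertices, then $T_-(\Lambda,\Lambda)\gtrsim K$.*

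## 4. Proof of the lower bound

We show that the iterates can leave $x^0$ only at a rate set by the initial misfit. We then show that no band-limited row has a large misfit for many gratings at once.

For $a\le z\le b$ let
$$\psi^k(z)=KL(z-a,x^k-a)+KL(b-z,b-x^k).$$
The following is a variant of inequalities (4.4) and (6.1) of [1]. It is important that $z$ need not be a solution.

**Proposition 4.1.** *With $\bar p_i=(Pz-Pa)_i/r_i$, both algorithms satisfy*
$$\psi^k(z)-\psi^{k+1}(z)\ge\sum_{i\in S_k}r_i\,[D(\bar p_i,p_i^k)-D(\bar p_i,q_i)].\tag{4.1}$$

**Proof.** By (2.2), the left side equals
$$\sum_j\big[(z_j-a_j)\log E_j+(b_j-z_j)\log E_j'-(b_j-a_j)\log Z_j\big].$$
For ABEMML, summing (2.3) gives $\sum_j(b_j-a_j)Z_j=\sum_j(b_j-a_j)$. For ABMART the sum is no larger, by the arithmetic–geometric mean inequality. Since $\log Z_j\le Z_j-1$, we have $\sum_j(b_j-a_j)\log Z_j\le0$ in both cases.

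In both cases, too, $\log E_j\ge\sum_{i\in S_k}P_{ij}\log(q_i/p_i^k)$, and similarly for $E_j'$. The left side of (4.1) is therefore at least
$$\sum_{i\in S_k}r_i\Big[\bar p_i\log\frac{q_i}{p_i^k}+(1-\bar p_i)\log\frac{1-q_i}{1-p_i^k}\Big],$$
which is the right side. □

Associate with row $i$ the function
$$f_i(t)=M^d\sum_{j:\,t_j=t}P_{ij}\alpha_j,\qquad\text{so that}\qquad\|f_i\|_G\le\sum_jP_{ij}|\alpha_j|.\tag{4.2}$$
Up to an additive constant, $y_i$ is the mean of $f_ic$.

**Proposition 4.2.** *Let $m_\lambda\ge0$, $\lambda\in\Lambda$, have sum $m>0$. Suppose that every row of a formulation satisfies*
$$\sum_\lambda m_\lambda|\hat f_i(\lambda)|^2\le\|f_i\|_G^2.\tag{4.3}$$
*If $\rho_k(\lambda)\ge1/16$ whenever $m_\lambda>0$, then $k\ge m/18$.*

**Proof.** In (2.5), choose $\lambda$ with probability $m_\lambda/m$, and choose $\theta$ uniformly and independently. Let $\varepsilon=x-x^0$, where $x$ corresponds to this grating. Then $(P\varepsilon)_i=\frac14\operatorname{Re}(\mathrm e^{-\mathrm i\theta}\hat f_i(\lambda))$, so (4.2) and (4.3) give
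$$\mathbb E\,(P\varepsilon)_i^2\le\frac1{32m}\Big(\sum_jP_{ij}|\alpha_j|\Big)^2.\tag{4.4}$$

Put $\ell=x^0-a$ and $\ell'=b-x^0$. Both $\ell_j$ and $\ell_j'$ are at least $|\alpha_j|/2\ge2|\varepsilon_j|$. Take $z=x^0$ in (4.1), discard the non-negative terms $D(\bar p_i,p_i^k)$ and use (1.2). This gives
$$\psi^{k+1}(x^0)-\psi^k(x^0)\le\sum_{i\in S_k}r_iD(p_i^0,q_i)\le\sum_{i\in S_k}(P\varepsilon)_i^2\Big(\frac1{(P\ell)_i}+\frac1{(P\ell')_i}\Big).$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_jP_{ij}|\alpha_j|\Big)^2\le(P\ell)_i\sum_jP_{ij}\frac{\alpha_j^2}{\ell_j},$$
and likewise for $\ell'$. The column sums of each block are at most one, so (4.4) bounds the expected increment by $W/(32m)$. Since $\psi^0(x^0)=0$,
$$\mathbb E\,\psi^k(x^0)\le\frac{kW}{32m}.$$

On the other hand, the first inequality in (1.2) gives
$$\psi^k(x^0)\ge\sum_jw_j\,\chi\big(|c_j^k-\tfrac12|\big),\qquad\chi(\tau)=\frac{\tau^2}{2+4\tau}.$$
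The function $\chi$ is convex and increasing on $[0,\infty)$. Jensen's inequality now yields
$$\chi\Big(\sum_\lambda\frac{m_\lambda}m\rho_k(\lambda)\Big)\le\frac k{32m}.\tag{4.5}$$
Since $\chi(1/16)=1/576$, the assertion follows. □

As all $b_j\to+\infty$, the iterates tend to those of the block-iterative SMART and EMML algorithms for the unknown $x-a$. By Fatou's lemma, (4.5) persists in this limit. Our lower bounds therefore apply to those algorithms as well.

It remains to find weights satisfying (4.3). Since $y_i$ is determined by the data, $f_i$ is orthogonal to every function whose coefficients vanish on $\Lambda$. It is thus the restriction to $G$ of a trigonometric polynomial with frequencies in $\Lambda$.

For such a polynomial $f$, let $\|f\|_1$ be the mean of $|f|$ over the torus. Then
$$\|f\|_1\le3^d\|f\|_G.\tag{4.6}$$
To see this, let $\mathcal V$ be the product of $d$ de la Vallée Poussin kernels. Its coefficients are one on $[-N,N]^d$ and zero outside $(-2N,2N)^d$, and $\|\mathcal V\|_1\le3^d$. By (2.1), $f(\tau)=M^{-d}\sum_{t\in G}f(t)\mathcal V(\tau-t)$, which gives (4.6).

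The next proposition is the periodic counterpart of the inequality in [10].

**Proposition 4.3.** *Let $\sigma(z)=\max_{\nu\in\Lambda}\nu\cdot z$ and*
$$\mu_\lambda=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\mathrm e^{-2(\sigma(z)-\lambda\cdot z)}\,\mathrm dz.$$
*Every trigonometric polynomial $f$ with frequencies in $\Lambda$ satisfies*
$$\sum_{\lambda\in\Lambda}\mu_\lambda|\hat f(\lambda)|^2\le(3/2)^d\|f\|_1^2.$$

**Proof.** For fixed $\tau,z\in\mathbb R^d$, the entire function
$$\Phi(\zeta)=\mathrm e^{\mathrm i\zeta\sigma(z)}f(\tau-\zeta z)=\sum_\lambda\hat f(\lambda)\mathrm e^{\mathrm i\lambda\cdot\tau}\mathrm e^{\mathrm i\zeta(\sigma(z)-\lambda\cdot z)}$$
is bounded in the upper half-plane. Hence $\log|\Phi(\mathrm i)|\le\int_{\mathbb R}\log|\Phi(s)|\,\mathrm d\omega(s)$, where $\mathrm d\omega=\mathrm ds/(\pi(1+s^2))$. The probability measure $\omega$ is invariant under $s\mapsto-1/s$, so Jensen's inequality gives
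$$|\Phi(\mathrm i)|^2\le\int|f(\tau-sz)|\,|f(\tau+z/s)|\,\mathrm d\omega(s).$$
Let $C(z)$ be the mean over $\tau$ of $|f(\tau)f(\tau+z)|$. Averaging over $\tau$ and using Parseval's identity, we obtain
$$\sum_\lambda|\hat f(\lambda)|^2\mathrm e^{-2(\sigma(z)-\lambda\cdot z)}\le\int C\big((s+1/s)z\big)\,\mathrm d\omega(s).$$
The function $C$ is non-negative and periodic, with mean $\|f\|_1^2$. For $\gamma=|s+1/s|\ge2$, the cube $\gamma[-\pi,\pi]^d$ is covered by $\lceil\gamma\rceil^d\le(3\gamma/2)^d$ period cells. Averaging over $z\in[-\pi,\pi]^d$ finishes the proof. □

Propositions 4.2 and 4.3, together with (4.6), give
$$T_-(\Lambda,\Gamma)\gtrsim\sum_{\lambda\in\Gamma}\mu_\lambda.\tag{4.7}$$
To estimate this sum we need some geometry. Note first that $\Omega_\xi\supset\delta\Omega$ whenever $\xi\in(1-\delta)\Omega$.

**Proposition 4.4.** *Let $\xi,\xi'\in\Omega$ and $\xi'-\xi\in\gamma\Omega_\xi$, with $\gamma>0$. Then $\Omega_{\xi'}\subset(1+\gamma)\Omega_\xi$. If $\gamma<1$, then also $(1-\gamma)\Omega_\xi\subset\Omega_{\xi'}$. Moreover, for $0<\delta<\delta'<1$,*
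$$V(\delta)\le\Big(\frac{\delta'(1-\delta)}{\delta(1-\delta')}\Big)^dV(\delta').\tag{4.8}$$

**Proof.** Write $\xi'=\xi+\gamma\eta$ with $\eta\in\Omega_\xi$. The inclusions follow from the convexity of $\Omega$ and the identities
$$\xi\pm\frac{\eta'}{1+\gamma}=\frac{(\xi'\pm\eta')+\gamma(\xi-\eta)}{1+\gamma},\qquad\xi'\pm(1-\gamma)\eta'=\gamma(\xi+\eta)+(1-\gamma)(\xi\pm\eta').$$
For (4.8), put $s=(1-\delta')/(1-\delta)$. If $\xi\in(1-\delta)\Omega$, then
$$s\xi-\xi\in(\delta'-\delta)\Omega\subset(\delta'/\delta-1)\Omega_\xi,$$
so $|\Omega_{s\xi}|\le(\delta'/\delta)^d|\Omega_\xi|$. Now substitute $s\xi$ for the variable of integration in $V(\delta')$. □

*The case of a margin.* Assume the hypotheses of theorem 3.1(i). For $\lambda\in\Lambda\cap(1-\delta)\Omega$, consider the polar body
$$L=\{z:\ (\xi-\lambda)\cdot z\le1\text{ for all }\xi\in\Omega\}.$$
Since $\Omega-\lambda\supset(-1,1)^d$, we have $L\subset[-1,1]^d$. Hence $\mu_\lambda\ge\mathrm e^{-2}(2\pi)^{-d}|L|$.

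Choose $z_1,\dots,z_d\in L$ to maximize $\Delta=|\det(z_1,\dots,z_d)|$. Then $|L|\ge\Delta/d!$. By Cramer's rule, every point of $L$ is a combination of the $z_l$ with coefficients in $[-1,1]$. Thus every $\eta$ with $\sum_l|\eta\cdot z_l|<1$ satisfies $\max_{z\in L}|\eta\cdot z|<1$, and so belongs to $\Omega_\lambda$. It follows that $|\Omega_\lambda|\ge2^d/(d!\,\Delta)$, and therefore $\mu_\lambda\gtrsim1/|\Omega_\lambda|$.

For almost every $\xi\in(1-3\delta/2)\Omega$, the nearest lattice point $\lambda$ satisfies $\lambda-\xi\in(\delta/2)\Omega\subset\Omega_\xi/3$. Then $\lambda\in(1-\delta)\Omega$ and $|\Omega_\lambda|\le(4/3)^d|\Omega_\xi|$. Using (4.8), we get
$$V(\delta)\le3^dV(3\delta/2)\le4^d\sum_{\lambda\in\Lambda\cap(1-\delta)\Omega}\frac1{|\Omega_\lambda|}.$$
Part (i) now follows from (4.7).

*The case of a cube.* Here $\sigma(z)=N\sum_l|z_l|$. Restrict the integral defining $\mu_\lambda$ to the set where $\lambda_lz_l\ge0$ and $|z_l|\le(N-|\lambda_l|+1)^{-1}$ for every $l$. This gives
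$$\mu_\lambda\gtrsim\prod_{l=1}^d\frac1{N-|\lambda_l|+1}.$$
Summing in (4.7) proves part (ii).

*The planar case.* Part (iii) follows from proposition 4.2, with equal weights at the vertices, together with (4.6) and the following result.

**Proposition 4.5** (Yudin [11]; see also [12]). *Let $d=2$, and let $f$ have frequencies in $\Lambda$. Then $\sum_v|\hat f(v)|^2\le8\|f\|_1^2$, where $v$ runs over the vertices of the convex hull of $\Lambda$.*

**Proof.** By reflection, it is enough to bound the sum over the lower boundary of the hull by $4\|f\|_1^2$. Let its vertices $v_1,\dots,v_n$ have first coordinates $s_1<\dots<s_n$. Choose a strictly convex function $\phi$ on $\mathbb R$ whose graph passes through them. (Subtract a small positive multiple of $s^2$ from the ordinates, interpolate linearly and add it back.) Then $\hat f$ vanishes strictly below this graph. Define
$$A_l=\{\nu\in\mathbb Z^2:\ \nu_1<s_l,\ \nu_2\le\phi(\nu_1)\},\qquad A_l^+=A_l\cup\{v_l\},$$
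and let $A_l^-$ be the part of $A_l$ where $\nu_2<\phi(\nu_1)$. For $p>0$, the difference $\phi(s-p)-\phi(s)$ is strictly decreasing in $s$. Consequently
$$A_l^+\subset A_{l+1},\qquad A_{l+1}-v_{l+1}\subset A_l^--v_l.\tag{4.9}$$

Write $f=gh$ with $h=|g|=|f|^{1/2}$, and put $e_\nu(t)=\mathrm e^{\mathrm i\nu\cdot t}$. Then $\hat f(\nu)=\langle g,e_\nu h\rangle$ in $L^2$ of the torus. Let $Q(A)$ be the orthogonal projection onto the closed span of $\{e_\nu h:\nu\in A\}$. We have $Q(A_l^-)g=0$ and $Q(A)(e_vh)=e_vQ(A-v)h$. Since $Q(A_l^+)$ fixes $e_{v_l}h$,
$$\hat f(v_l)=\big\langle[Q(A_l^+)-Q(A_l)]g,\ e_{v_l}h\big\rangle+\big\langle e_{-v_l}g,\ [Q(A_l-v_l)-Q(A_l^--v_l)]h\big\rangle.$$
By (4.9), each bracket runs through mutually orthogonal projections as $l$ varies. Each of the two terms therefore has $\ell^2$ norm in $l$ at most $\|g\|_{L^2}\|h\|_{L^2}=\|f\|_1$. □

All three parts of theorem 3.1 are now proved.

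## 5. The filter bank formulation

We use one positive filter for each Macbeath region in a covering of $\Gamma$. For $\lambda\in\Lambda$, let $U=\frac12\Omega_\lambda$ and define a kernel $B_\lambda$ of Fejér type by
$$\hat B_\lambda(\nu)=\frac{|U\cap(U+\nu)|}{|U|},\qquad\nu\in\mathbb Z^d.\tag{5.1}$$
The filter centred at $\lambda$ is
$$\kappa_\lambda(t)=\frac{1+B_\lambda(t)\,(1+\cos\lambda\cdot t)}{2+\hat B_\lambda(\lambda)}.\tag{5.2}$$
Let $\mathcal C\subset\Lambda$ be a set of $n$ centres such that
$$\Gamma\subset\bigcup_{\lambda\in\mathcal C}\big(\lambda+\tfrac12\Omega_\lambda\big).\tag{5.3}$$
Take $x=c$, $a=0$, $b=1$ and a single block, with
$$P_{(\lambda,s),t}=\frac{\kappa_\lambda(s-t)}{nM^d},\qquad\lambda\in\mathcal C,\quad s,t\in G.\tag{5.4}$$
This matrix is a stack of convolutions, so it can be applied by fast Fourier transforms.

**Theorem 5.1.** *The matrix (5.4) is positive and defines a non-negative formulation. For every image $c$ and every $k\ge1$, both ABMART and ABEMML satisfy*
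$$\|\Pi_\Gamma(c^k-c)\|_2^2\le\frac{72\cdot4^d\,n}{k}\,\|c^0-c\|_2^2.\tag{5.5}$$
*In particular, $T_+(\Lambda,\Gamma)\lesssim n$. If $\Gamma\subset(1-\delta)\Omega$ with $0<\delta\le\frac12$, the centres can be chosen so that $n\le9^dV(\delta)$.*

The condition $(-1,1)^d\subset\delta\Omega$ is not needed here, and the image may attain its bounds.

## 6. Proof of the upper bound

**Proposition 6.1.** *The filter $\kappa_\lambda$ is positive, has mean one and has frequencies in $\Lambda$. Its coefficients are at least $2^{-d}/6$ at the lattice points of $\lambda+\frac12\Omega_\lambda$.*

**Proof.** Expanding the square shows that
$$B_\lambda(t)=\frac1{|U|}\int_{[0,1]^d}\Big|\sum_{\nu\in\mathbb Z^d\cap(U+\xi)}\mathrm e^{\mathrm i\nu\cdot t}\Big|^2\mathrm d\xi\ge0.$$
Thus $\kappa_\lambda>0$. The numerator in (5.2) has mean $2+\hat B_\lambda(\lambda)$, which is at most three.

If $\hat B_\lambda(\nu)\ne0$, then $\nu\in U-U=\Omega_\lambda$. By symmetry of $\Omega$, both $\nu+\lambda$ and $\nu-\lambda$ lie in $\Omega$, and so does their midpoint $\nu$. Hence all frequencies of $\kappa_\lambda$ lie in $\Lambda$.

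For a lattice point $\nu\in U$, the set $U\cap(U+\nu)$ contains $\frac12\nu+\frac12U$, so $\hat B_\lambda(\nu)\ge2^{-d}$. All contributions to the coefficients of (5.2) are non-negative. Therefore $\hat\kappa_\lambda(\lambda+\nu)\ge\hat B_\lambda(\nu)/6$. □

*The error estimate.* By proposition 6.1, $Pc$ is determined by the data, the columns of $P$ sum to one, and $r_i=1/n$. Put
$$F_k=\sum_ir_iD(p_i^k,q_i)\ \text{ for ABMART},\qquad F_k=\sum_ir_iD(q_i,p_i^k)\ \text{ for ABEMML}.$$
For ABMART, inequality (4.4) of [1] implies, in the notation of proposition 4.1,
$$\psi^k(z)-\psi^{k+1}(z)\ge F_{k+1}-\sum_ir_iD(\bar p_i,q_i).$$
The choice $z=c^k$ gives $F_{k+1}\le F_k$, and $z=c$ gives $\psi^k(c)-\psi^{k+1}(c)\ge F_{k+1}$.

For ABEMML with one block and unit column sums, $F_{k+1}\le F_k$ is proved in [1], following proposition 6.2 there. Our proposition 4.1 gives $\psi^k(c)-\psi^{k+1}(c)\ge F_k$.

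In either case, summation and (1.1) yield
$$kF_k\le\psi^0(c)\le4M^d\|c^0-c\|_2^2.\tag{6.1}$$
For $i=(\lambda,s)$, the difference $p_i^k-q_i$ is the mean over $t\in G$ of $\kappa_\lambda(s-t)(c^k-c)(t)$. By (1.1), Parseval's identity, (5.3) and proposition 6.1,
$$F_k\ge\frac{2M^d}n\sum_{\lambda\in\mathcal C}\sum_{\nu\in\Gamma}\hat\kappa_\lambda(\nu)^2\,|\hat c^k(\nu)-\hat c(\nu)|^2\ge\frac{M^d}{18\cdot4^d\,n}\|\Pi_\Gamma(c^k-c)\|_2^2.\tag{6.2}$$
Together, (6.1) and (6.2) give (5.5).

*The number of filters.* Choose a maximal set $\mathcal C\subset\Gamma$ for which the regions $\lambda+\frac15\Omega_\lambda$ are disjoint. For any $\nu\in\Gamma$, the set $\nu+\frac15\Omega_\nu$ meets one of these regions, at a point $\xi$ say. Proposition 4.4 gives $\frac45\Omega_\nu\subset\Omega_\xi\subset\frac65\Omega_\lambda$. Hence
$$\nu-\lambda\in\big(\tfrac15+\tfrac3{10}\big)\Omega_\lambda=\tfrac12\Omega_\lambda,$$
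which is (5.3).

Each selected region lies in $(1-4\delta/5)\Omega$. Since $|\Omega_\xi|\le(6/5)^d|\Omega_\lambda|$ throughout the region, it contributes at least $6^{-d}$ to $V(4\delta/5)$. By (4.8),
$$n\le6^dV(4\delta/5)\le9^dV(\delta).$$
This proves theorem 5.1. □

Each step can also be made to use only one filter. Multiply $P$ by $n$, and at each step take as the block the rows of a filter chosen uniformly and independently. By proposition 4.1, the conditional expectation of the decrease in $\psi^k(c)$ is at least the right side of (6.2). Summation and convexity then give (5.5), in expectation, with $c^k$ replaced by the average of $c^0,\dots,c^{k-1}$.

## 7. Applications

We now compare the two bounds. A statement about $T_\pm$ applies to both $T_-$ and $T_+$.

**Theorem 7.1.** *In the setting of section 2, the following hold for both ABMART and ABEMML.*

*(i) If $\Lambda=\{-N,\dots,N\}^d$, then $T_\pm(\Lambda,\Lambda)\asymp(\log(N+1))^d$.*

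*(ii) If $\Lambda=\{\lambda\in\mathbb Z^2:|\lambda|<R\}$ with $R\ge2$, then $T_\pm(\Lambda,\Lambda)\asymp R^{2/3}$.*

*(iii) If $d=2$ and the convex hull of $\Lambda$ has $K$ vertices, then*
$$K\lesssim T_\pm(\Lambda,\Lambda)\lesssim K(\log(N+1))^2.$$

*(iv) If $0<\delta\le\frac12$, $(-1,1)^d\subset\delta\Omega$ and $\Gamma=\Lambda\cap(1-\delta)\Omega$, then $T_\pm(\Lambda,\Gamma)\asymp V(\delta)$. For a ball in dimension $d\ge2$, this order is $\delta^{-(d-1)/2}$.*

**Proof.** We use (2.7) and theorems 3.1 and 5.1 throughout. They give the first assertion of (iv) at once. For a ball of radius $R$, the set $\Omega_\xi$ is a lens of thickness $2(R-|\xi|)$ and radius $(R^2-|\xi|^2)^{1/2}$. Thus $|\Omega_\xi|\asymp R^d(1-|\xi|/R)^{(d+1)/2}$, and integration gives
$$V(\delta)\asymp\delta^{-(d-1)/2}\qquad(d\ge2,\ 0<\delta\le\tfrac12).\tag{7.1}$$

For (i), take $\Omega=(-N-1,N+1)^d$ and $\delta=1/(2N+2)$, so that $\Lambda\subset(1-\delta)\Omega$. Here $|\Omega_\xi|=\prod_l2(N+1-|\xi_l|)$, and $V(\delta)=(\log(1/\delta))^d$.

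For (ii), Balog and Bárány [14] proved that the convex hull of the lattice points in a disc of large radius $R$, centred at the origin, has $\asymp R^{2/3}$ vertices. This gives the lower bound. For the upper bound, take $\delta=R^{-4/3}$. By (7.1), $O(R^{2/3})$ centres cover the frequencies with $|\lambda|<R-R^{-1/3}$. Sierpiński's theorem [15] states that the disc contains $\pi R^2+O(R^{2/3})$ lattice points. Applying it at both radii shows that only $O(R^{2/3})$ frequencies remain. We add each of them as a centre.

For (iii), only the upper bound remains. If $\Lambda$ lies on a line, it is an arithmetic progression symmetric about zero. The centres from (i) with $d=1$ then give a covering of size $O(\log(N+1))$.

Otherwise put $\delta=1/(4N^2)$, and replace $\Omega$ by the interior of $(1+2\delta)\operatorname{conv}\Lambda$. Each edge of $\operatorname{conv}\Lambda$ is given by an inequality with integer coefficients whose right side, the determinant of the endpoints, lies between $1$ and $2N^2$. The dilation increases this right side by at most one. Hence we still have $\Omega\cap\mathbb Z^2=\Lambda$, and also $\Lambda\subset(1-\delta)\Omega$.

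Divide $\Omega$ into $K$ triangles with vertices $0,v,v'$, where $v,v'$ are adjacent vertices of its closure. In one of them write $\xi=\beta v+\beta'v'$ and $\gamma=1-\beta-\beta'$. Consider the half where $\beta'\le\beta$, the other being similar. The closure of $\Omega_\xi$ contains $\pm\gamma v$, $\pm\gamma v'$ and $\pm\beta'(v-v')$. Thus $|\Omega_\xi|\ge|\det(v,v')|\,\gamma(\gamma+\beta')$, and
$$V(\delta)\le2K\int_\delta^1\!\!\int_0^1\frac{\mathrm d\beta'\,\mathrm d\gamma}{\gamma(\gamma+\beta')}\lesssim K(\log(N+1))^2.\qquad\square$$

*The shifted sinc kernel.* Suppose that the equations are positive multiples of convolution with $H_\Lambda+\tau$, where this kernel is non-negative on the torus. For each non-zero $\lambda\in\Lambda$, every row has $|\hat f_i(\lambda)|=\|f_i\|_G/(1+\tau)$. By proposition 4.2, a response of $1/16$ at even one such frequency requires $k\ge(1+\tau)^2/18$.

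Now let $\Omega=R\Omega_0$, with $\Omega_0$ the unit cube or ball. As $R\to\infty$, the Riemann sums $R^{-d}H_\Lambda(t/R)$ tend to $\int_{\Omega_0}\mathrm e^{\mathrm i\xi\cdot t}\,\mathrm d\xi$, which is negative for some $t$. Hence $\tau\gtrsim R^d$ and $k\gtrsim R^{2d}$ for large $R$.

*Shifted sines and cosines.* Suppose that each $f_i$ is a positive multiple of some $1+\cos\lambda\cdot t$ or $1+\sin\lambda\cdot t$. Then (4.3) holds with $m_\lambda=\frac23$ on all of $\Lambda$. A response of $1/16$ throughout the band therefore requires $k\ge\#\Lambda/27$, whatever the blocks and the scaling of the unknowns. This completes the table in section 1.

For comparison, consider projected gradient descent on $\frac12\|\Pi_\Lambda(z-c)\|_2^2$ over $0\le z\le1$, with unit step. Its standard estimate [16] is $\|\Pi_\Lambda(c^k-c)\|_2^2\le\|c^0-c\|_2^2/k$, so it meets (2.4) in four steps for every band. The growth in theorem 7.1 is thus a cost of the non-negative formulation and its normalization, and does not come from ill-conditioning of the measured part of the image.

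## 8. Conclusions

For band-limited data, the reduction to non-negative kernels in [1] can be improved greatly while retaining the convolution structure, and the shape of the band sets the limit of this improvement. Within the class of section 2, a square band costs a squared logarithm, whereas a disc costs the power $R^{2/3}$. No rescaling, duplication of unknowns, redundancy of equations or choice of blocks improves these orders.

The lower bounds do not cover equations chosen after seeing the data, unknowns that mix several pixels, or steps exceeding the column-sum condition. We have not removed the logarithmic gap in theorem 7.1(iii), although the disc and the square show that both ends are attained. For balls in dimension three or more, our bounds match only when a margin is left at the cut-off. The order for the entire band remains open there.
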